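# How Much Must the Central Machine Hold Out? Selectively Unbiased Estimation in Distributed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In distributed selective inference for quantile regression, $K$ local machines nominate variables, the nominations are merged by a union, and a central machine keeps a fraction $\alpha_0$ of the data out of the selection. We ask how small $\alpha_0$ can be if a coefficient must be estimated without bias given that its variable was selected, whatever rules the local machines use. We work in fixed dimension, with $m$ observations per local machine, a regular symmetric design, and errors that are independent of the design and have more than two moments. An explicit average of the machines' fits, with weights that depend on the parity of the number of nominations, is exactly unbiased in this sense. As $K$ and all sample sizes grow, its worst-case conditional variance is at most $\{1+o(1)\}(1+4^{-K}/\alpha_0)$ times the asymptotic variance of pooled quantile regression. Under asymmetric Laplace errors, no estimator that is unbiased for all local rules has a smaller factor, even if it sees all the raw data. For error densities with a Lipschitz logarithm, we also characterize the aggregation rules that need no holdout. The union is not among them, and without a holdout its smallest worst-case bias is of exact order $2^{-K}/(K\sqrt m)$.

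## 1 Introduction

An estimate that is reported because its variable was selected is usually biased. Selective inference deals with this by conditioning on the selection [5,9,15]. Exact removal of the conditional bias is harder than conditional testing. It can be impossible when all the data have been used for selection [19], and the standard remedy is a second sample. Cohen and Sackrowitz [4] improve a second-stage estimate by Rao–Blackwellization, an idea that extends to replication studies [2] and to randomized selection [20]. These constructions need a parametric model and a known selection rule. Black-box rules can be handled approximately if they can be rerun on resampled data [13]. Data splitting is exact for every rule, but holding out a fraction $\alpha_0$ multiplies the variance by $1/\alpha_0$. Data carving can also be as inefficient as splitting in the worst case, as measured by interval length [6]. Shah and Li [18] study the cost of unbiasedness in the different problem of best-of-$N$ evaluation.

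Distributed selection has more structure. In the framework of Liu and Panigrahi [14], which Yuan, Teng and Zhou [22] extend to quantile regression, each local machine selects variables from its own sample. The central machine takes the union of the selected sets and reserves its own observations for inference. The bias is then corrected by maximizing an approximate selective likelihood [16]. The theory in [22] keeps the central fraction $\alpha_0$ bounded away from zero, and the likelihood contains $1/\alpha_0$.

This raises the question of how much data the central machine really needs. We study it under a strict requirement. The estimate of a coefficient must be exactly unbiased given that its variable was selected, simultaneously for all local selection rules. Such a guarantee suits quantile regression, where a local selection may involve a pilot fit, a density estimate and several tuning choices that the central machine never sees. We are not aware of earlier work on the size of the holdout under this requirement.

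We obtain three groups of results, in fixed dimension and under the regularity and symmetry conditions of Section 2. The lower bounds also assume that the log-density of the error is Lipschitz.

First, we reduce the problem to weighting the edges of the Boolean cube of nominations. Each aggregation rule has an *imbalance* $\chi\in[0,1]$, which compares the numbers of accepted nomination patterns of even and odd size. Unbiased estimation with finite worst-case variance is possible without a holdout if and only if $\chi=0$. A small holdout is worth $\chi^{-2}$ times its size, up to a constant that equals one for asymmetric Laplace errors.

Second, the union has $\chi=1/(2^K-1)$. We give a closed-form unbiased estimator whose variance inflation is asymptotically at most
$$1+\frac{4^{-K}}{\alpha_0}$$
as $K$ and all sample sizes grow, however rare the selection is. For asymmetric Laplace errors this factor is optimal. Each additional local machine thus divides the required holdout fraction by four.

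Finally, for the union with no holdout, we determine the smallest worst-case bias up to a constant factor.

Several ingredients have precedents. Conditioning on the selection of a single variable follows Liu, Markovic and Tibshirani [12]. It is coarser than the conditioning in [14,22], and Section 4 shows that, for unknown rules, conditioning on the whole model leaves only the holdout usable. Giving no weight to a sole nominator resembles the method of discarding singles in genetic ascertainment [11]. Unbiased estimators with alternating signs are a classical curiosity [10]. The count of even minus odd patterns is the one used by Rivest and Vuillemin [17] to prove that a Boolean function is evasive.

Section 2 sets up the problem and reduces it to edge weights. Section 3 contains the main results, Section 4 gives examples, and Section 5 discusses limitations. The Appendix contains the proofs.

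## 2 Distributed Quantile Regression and Selective Unbiasedness

Write $[K]=\{1,\dots,K\}$, $a_+=\max(a,0)$, and $\mathbb I(\cdot)$ for an indicator. For $x\in\{0,1\}^K$, let $|x|=\sum_kx_k$. Two points of $\{0,1\}^K$ are adjacent if they differ in exactly one coordinate.

We observe independent copies of $(Y,X)$, where
$$Y=X^\top\beta^*+\varepsilon,\qquad \mathbb EX=0,\qquad \mathbb E XX^\top=\Sigma .$$
The error $\varepsilon$ is independent of $X\in\mathbb R^p$, has density $f$, and satisfies $\mathbb P(\varepsilon\le0)=\tau\in(0,1)$. The dimension $p$ and the laws of $X$ and $\varepsilon$ are fixed. Constants $c$ and $C$ depend only on these and on $\tau$.

Machine $k$ stores a sample $D_k$ of size $n_k$. Each local machine $k\in[K]$ has $n_k=m\ge4p$. The central machine has either $n_0\ge4p$ or $n_0=0$, and in the latter case all terms with index $0$ are omitted. Put $n=Km+n_0$ and $\alpha_0=n_0/n$.

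**Assumption 1.** The density $f$ is continuous, $f(0)>0$, and $\mathbb E|\varepsilon|^r<\infty$ for some $r\in(2,3]$.

**Assumption 2.** The vector $X$ is sub-Gaussian, and the variables $\theta^\top X$ with $\|\theta\|_2=1$ have uniformly bounded densities.

**Assumption 3.** Either $X$ and $-X$ have the same law, or $\tau=1/2$ and $\varepsilon$ and $-\varepsilon$ have the same law.

**Assumption 4.** The density $f$ is positive and $\log f$ is Lipschitz.

Assumptions 1–3 are used for the constructions. They cover Gaussian designs with normal or $t_3$ errors at every quantile level, which are the distributions simulated in [22]. Assumption 4 is used only for lower bounds. It holds for Student, logistic and asymmetric Laplace errors.

Fix a coordinate $j$, and let $\rho_\tau(u)=u\{\tau-\mathbb I(u\le0)\}$. Let $T_k$ be coordinate $j$ of the minimizer of $\sum_i\rho_\tau(Y_i-X_i^\top\beta)$ over $\beta\in\mathbb R^p$, computed on $D_k$. If there are several minimizers, we take their centroid. Define
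$$Z_k=\sqrt{n_k}\,(T_k-\beta_j^*),\quad \sigma_k^2=\mathbb EZ_k^2,\quad \sigma^2=\frac{\tau(1-\tau)}{f(0)^2}(\Sigma^{-1})_{jj},\quad \sigma_*^2=\frac{(\Sigma^{-1})_{jj}}{\int f'^2/f}.$$
Here $\sigma^2$ is the asymptotic variance of quantile regression, and $\sigma_*^2$ is the information bound under Assumption 4. For an asymmetric Laplace density $f(u)\propto e^{-\rho_\tau(u)/s}$, direct calculation gives $\sigma_*=\sigma$.

**Proposition 1.** *Under Assumptions 1–3, the law of $Z_k$ is symmetric about zero and does not depend on $\beta^*$. There is a $q>2$ such that $\sup_{n_k\ge4p}\mathbb E|Z_k|^q<\infty$. As $n_k\to\infty$, $Z_k\Rightarrow\mathcal N(0,\sigma^2)$ and $\sigma_k^2\to\sigma^2$.*

Appendix A.1 verifies this by standard arguments; the use of symmetry is as in [1].

We now describe the selection. Machine $k\in[K]$ selects a set $\widehat E^{(k)}$ using $D_k$ and possibly private randomness. Its vote for variable $j$ is $V_k=\mathbb I(j\in\widehat E^{(k)})$, and its *rule* is
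$$\phi_k(D_k)=\mathbb P(V_k=1\mid D_k).$$
A rule can be any measurable function with values in $[0,1]$. The surrogate Lasso of [22] is one example. An aggregation rule is a nonempty set $A\subseteq\{0,1\}^K$, and variable $j$ is selected on the event
$$\mathcal S=\{V\in A\},\qquad V=(V_1,\dots,V_K).$$
Selection by at least $t$ votes corresponds to $A_t=\{x:|x|\ge t\}$, and the union is $A_1$. See [3] for a recent use of voting in distributed quantile regression.

An *estimator* is a family $\delta=(\delta_x)_{x\in A}$ of functions of all the raw data $(D_0,\dots,D_K)$, of which $\delta_V$ is reported. It may depend on the laws of $X$ and $\varepsilon$, but not on $\phi=(\phi_1,\dots,\phi_K)$. We call it *selectively unbiased* if
$$\mathbb E_{\beta,\phi}(\delta_V\mid\mathcal S)=\beta_j\quad\text{for all }\beta\in\mathbb R^p\text{ and all }\phi\text{ with }\mathbb P_{\beta,\phi}(\mathcal S)>0.$$
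Its risk and the optimal risk are
$$\mathcal R(\delta)=\sup_\phi\operatorname{Var}_{\beta^*,\phi}(\delta_V\mid\mathcal S),\qquad \mathcal R^*(A)=\inf\{\mathcal R(\delta):\delta\text{ is selectively unbiased}\}.$$
Suprema over $\phi$ are always restricted to $\mathbb P(\mathcal S)>0$, and $\inf\emptyset=\infty$.

We call real functions $w_0,\dots,w_K$ on $\{0,1\}^K$ *matching weights* if they vanish outside $A$ and
$$\sum_{k=0}^Kw_k(x)=1\ \ (x\in A),\qquad w_k(x)\text{ does not depend on }x_k\ \ (k\in[K]).\tag{1}$$
For $k\in[K]$, the number $w_k(x)$ belongs to the edge leaving $x$ in direction $k$. It is zero unless both ends of that edge lie in $A$. The central weight $w_0(x)$ supplies whatever the edges at $x$ leave uncovered. Weights may be negative.

**Proposition 2.** *Under Assumptions 1–3, for any matching weights the estimator $\delta_x=\sum_{k=0}^Kw_k(x)T_k$ is selectively unbiased, and*
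$$\mathcal R(\delta)\le\frac{\sigma_0^2}{n_0}\max_xw_0(x)^2+\frac{K\sigma_1^2}{m}\max_x\sum_{k=1}^Kw_k(x)^2 .$$

The proof is in Appendix A.2. The next result is a converse, and it covers nonlinear estimators.

**Theorem 1.** *Suppose that Assumptions 2 and 4 hold. Let $\delta$ be selectively unbiased, and let each $\delta_x$ have finite variance at $\beta^*$. Then there are matching weights such that*
$$\operatorname{Var}_{\beta^*}(\delta_x)\ge\sigma_*^2\sum_{k=0}^K\frac{w_k(x)^2}{n_k}\qquad\text{for every }x\in A .$$

The proof, in Appendix A.3, takes $w_k(x)$ to be the covariance of $\delta_x$ with the score of machine $k$.

## 3 Optimal Selectively Unbiased Estimation

Regard $A$ as an induced subgraph of the cube, and define its imbalance by
$$\chi(A)=\max_{\mathcal C}\frac1{|\mathcal C|}\Big|\sum_{x\in\mathcal C}(-1)^{|x|}\Big|,$$
where $\mathcal C$ runs over the connected components of $A$. Every edge joins an even vertex to an odd one. The local machines therefore cover the two parity classes of a component equally, and the central machine must make up the difference.

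**Theorem 2.** *Suppose that Assumptions 1–4 hold. Let $A$ be any aggregation rule and put $\chi=\chi(A)$.*

*(i) If $n_0=0$, then $\mathcal R^*(A)<\infty$ if and only if $\chi=0$.*

*(ii) If $n_0>0$, then*
$$\mathcal R^*(A)\ge\frac{\sigma_*^2}{n}\left\{1+\frac{(\chi-\alpha_0)_+^2}{\alpha_0(1-\alpha_0)}\right\}.\tag{2}$$
*If $A$ is connected and invariant under permutations of the machines, (2) remains true when both unbiasedness and risk are restricted to common rules $\phi_1=\dots=\phi_K$.*

*(iii) If $K$ and $A$ are fixed, $n_0\to\infty$ and $n_0/m\to0$, then*
$$\chi^2\sigma_*^2\le\liminf n_0\mathcal R^*(A)\le\limsup n_0\mathcal R^*(A)\le\chi^2\sigma^2 .$$

Appendix A.4 contains the proof. Data splitting has variance about $\sigma^2/n_0$, so part (iii) replaces $n_0$ by $n_0/\chi^2$.

We next construct explicit weights for voting rules, with a bound that remains useful as $K$ grows. The set $A_t$ is connected, and $\sum_{i\ge t}(-1)^i\binom Ki=(-1)^t\binom{K-1}{t-1}$. Hence
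$$\chi_t:=\chi(A_t)=\binom{K-1}{t-1}\Big/\sum_{i\ge t}\binom Ki,\qquad \chi_1=\frac1{2^K-1}.$$
Fix $1\le t<K$. Let $N=|V|$, and let $N_k=N-V_k$ count the votes of the machines other than $k$. Define
$$u_i=0\ \ (i<t),\qquad u_i=\frac1K\left\{1+(-1)^{i-t}\frac{\chi_t}{\chi_{i+1}}\right\}\ \ (t\le i<K).\tag{3}$$
On the event $N\ge t$, the proposed estimator is
$$\widehat\beta_j=\alpha_0T_0+(1-\alpha_0)\left\{\sum_{k=1}^Ku_{N_k}T_k+(-1)^{N-t}\chi_tT_0\right\}.\tag{4}$$
A machine whose vote was decisive gets weight zero. For fixed $t$ and large $K$, each $u_i$ with $i\ge t$ is close to $1/K$. The variance bound involves
$$\zeta=t\inf_{L\ge0}\left\{\frac{(t+1)L^2}{K}+\mathbb E\big[Z_1^2\,\mathbb I(|Z_1|>L)\big]\right\}\le t\sigma_1^2 .$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $A=A_t$ with $1\le t<K$, and $n_0\ge4p$.*

*(i) The estimator (4) is selectively unbiased, and*
$$n\mathcal R(\widehat\beta_j)\le(1-\alpha_0)\left\{\sqrt{\sigma_1^2+\zeta}+\frac{\sigma_1t\sqrt K}{K-t}\right\}^2+\sigma_0^2\frac{(\alpha_0+\chi_t)^2}{\alpha_0}.\tag{5}$$

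*(ii) Let $t$ be fixed and let $K,m,n_0\to\infty$ at arbitrary relative rates. Then*
$$n\mathcal R(\widehat\beta_j)\le\{1+o(1)\}\,\sigma^2\left(1+\frac{\chi_t^2}{\alpha_0}\right).$$
*If Assumption 4 also holds, then $n\mathcal R^*(A_t)\ge\{1-o(1)\}\sigma_*^2(1+\chi_t^2/\alpha_0)$. In particular, for the union and asymmetric Laplace errors,*
$$\mathcal R^*(A_1)\sim\mathcal R(\widehat\beta_j)\sim\frac{\sigma^2}{n}\left(1+\frac{4^{-K}}{\alpha_0}\right).\tag{6}$$

The proof is in Appendix A.5. In the setting of (6), exact unbiasedness is compatible with the pooled variance if and only if $4^K\alpha_0\to\infty$.

The alternating terms are what make the threshold exponential. A simpler selectively unbiased estimator for the union averages the local fits after replacing a sole nominator's fit by $T_0$. It gives the central machine weight $1/K$, so its worst-case variance is efficient only if $K^2\alpha_0\to\infty$.

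The estimator (4) also yields confidence intervals. Put
$$B_k=\mathbb I(N_k\ge t),\qquad \widehat\sigma^2=\frac mK\sum_{k=1}^KB_k(T_k-\widehat\beta_j)^2 .$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $A=A_t$ with $t$ fixed. Let $K,m\to\infty$ with $n_0\ge4p$ and $\chi_t^2/\alpha_0\to0$. Then $n\mathcal R(\widehat\beta_j)\to\sigma^2$, and*
$$\sup_\phi\sup_{z\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt n(\widehat\beta_j-\beta_j^*)}{\widehat\sigma}\le z\,\Big|\,\mathcal S\right)-\Phi(z)\right|\to0,$$
*where $\Phi$ is the standard normal distribution function.*

Appendix A.6 gives the proof. No lower bound on $\mathbb P(\mathcal S)$ is required, and $n_0$ need not grow. For the union, $4p$ central observations suffice when $4^K/n\to\infty$. Algorithm 1 applies the construction to every selected variable, with the three-round communication pattern of [22].

> **Algorithm 1: Selectively unbiased aggregation**
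>
> **Step 1.** Each local machine applies any selection rule to its own data and sends $\widehat E^{(k)}$.
>
> **Step 2.** The central machine broadcasts the set $\widehat E$ of variables with at least $t$ votes.
>
> **Step 3.** Each local machine fits quantile regression on all $p$ covariates and sends the coordinates in $\widehat E$.
>
> **Output.** For each $j\in\widehat E$, the central machine reports (4) and the interval $\widehat\beta_j\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$.

It remains to treat the union when the central machine has no data. Define the worst-case bias
$$\mathcal B(\delta)=\sup_{\beta,\phi}\big|\mathbb E_{\beta,\phi}(\delta_V\mid\mathcal S)-\beta_j\big|,$$
with value $\infty$ if an expectation fails to exist. We replace the missing $T_0$ by a robust average of the local fits. Let $G$ be the root of $\sum_{k=1}^K\tanh\{\sqrt m(T_k-G)\}=0$. With $t=1$ in (3), put
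$$\check\beta_j=\sum_{k=1}^Ku_{N_k}T_k+\frac{(-1)^{N-1}}{2^K-1}\,G .$$

**Theorem 5.** *Let $A=A_1$, $n_0=0$ and $K\ge3$.*

*(i) Under Assumptions 1–3,*
$$\mathcal B(\check\beta_j)\le\frac{C}{(2^K-1)K\sqrt m}.$$
*Moreover, $\sup_\phi n\,\mathbb E\{(\check\beta_j-\beta_j^*)^2\mid\mathcal S\}\le\sigma^2+o(1)$ as $K,m\to\infty$.*

*(ii) Under Assumptions 2 and 4, every estimator satisfies*
$$\mathcal B(\delta)\ge\frac{\sigma_*}{4(2^K-1)K\sqrt m}.$$

The proof is in Appendix A.7. Part (ii) places no restriction on the variance of $\delta$.

## 4 Examples

**(I) Two local machines.** For the union with $K=2$, the expression in braces in (4) is
$$\tfrac23T_2+\tfrac13T_0,\qquad \tfrac23T_1+\tfrac13T_0,\qquad \tfrac23T_1+\tfrac23T_2-\tfrac13T_0$$
when $V=(1,0)$, $(0,1)$ and $(1,1)$, respectively. Each local fit is used exactly when the other machine votes for the variable.

**(II) Choice of aggregation rule.** The table lists $\chi$ for the numbers of machines considered in [22].

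| Rule | $K=2$ | $K=4$ | $K=6$ | $K=8$ |
|---|---|---|---|---|
| Union | $1/3$ | $1/15$ | $1/63$ | $1/255$ |
| At least two votes | $1$ | $3/11$ | $5/57$ | $7/247$ |
| Strict majority | $1$ | $3/5$ | $5/11$ | $35/93$ |
| Intersection | $1$ | $1$ | $1$ | $1$ |

In the regime of Theorem 2(iii) with eight machines, the multiplier $\chi^{-2}$ is $65025$ for the union and about $7$ for the majority. Some rules that depend on every vote need no holdout. An example is $A=\{110,111,011,001\}$, which is a path on four vertices.

**(III) Conditioning on the whole model.** Let $j\in E\ne[p]$. Suppose that an estimator must be unbiased given $\{\bigcup_k\widehat E^{(k)}=E\}$ for all set-valued local rules. These include the rules that return either $E$ or $[p]$. If the first outcome is coded as a vote, the conditioning event becomes the intersection rule. Under Assumptions 1–4, (2) with $\chi=1$ then gives a worst-case variance of at least $\sigma_*^2/n_0$. This is the information bound for the holdout alone.

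**(IV) Biased fits.** Replace the $T_k$ by any integrable statistics of the respective samples, with a common mean on the local machines. The proof of Proposition 2 gives
$$\big|\mathbb E(\widehat\beta_j\mid\mathcal S)-\{\alpha_0\mathbb ET_0+(1-\alpha_0)\mathbb ET_1\}\big|\le\chi_t\,|\mathbb ET_0-\mathbb ET_1| .$$
Without Assumption 3, the estimator thus inherits the ordinary bias of the averaged fits. For the union, selection adds at most $|\mathbb ET_0-\mathbb ET_1|/(2^K-1)$.

## 5 Discussion

Under our assumptions, exact unbiasedness after union selection needs a central holdout, but an exponentially small fraction of the data is enough. The reason is that the union accepts $2^{K-1}$ odd patterns and $2^{K-1}-1$ even ones. The holdout has to cover only one unmatched vertex, and this task can be spread over all $2^K-1$ patterns.

The results have three main limitations. The lower bounds concern estimators that must work for unknown local rules, and knowledge of the rules may allow more. The target is a full-model coefficient in fixed dimension, and errors of infinite variance are excluded. The sharp large-$K$ statement assumes a fixed vote threshold. We have not determined the optimal risk when the threshold grows with $K$, or when one conditions on the joint selection of several variables.

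## Appendix

### A.1 Proof of Proposition 1

Let $\ell=n_k$, and let $\widehat h$ be the fitted vector minus $\beta^*$. It is the centroid of the minimizers of
$$L_\ell(h)=\frac1\ell\sum_{i=1}^\ell\{\rho_\tau(\varepsilon_i-X_i^\top h)-\rho_\tau(\varepsilon_i)\},$$
so its law does not depend on $\beta^*$. Changing the signs of all the $X_i$ changes the sign of $\widehat h$. When $\tau=1/2$, so does changing the signs of all the $\varepsilon_i$. This proves symmetry.

Put $\bar\tau=\min(\tau,1-\tau)$. Any $h$ with $L_\ell(h)\le0$ satisfies $\bar\tau\sum_i|X_i^\top h|\le\sum_i|\varepsilon_i|$. Form four disjoint $p\times p$ blocks of the design, and let $s$ be the largest of their least singular values. If the least singular value of a block is at most $y$, one of its rows lies within $\sqrt p\,y$ of the span of the other rows. By Assumption 2 this has probability at most $Cy$. Hence $\mathbb P(s\le y)\le Cy^4$, the set of minimizers is almost surely compact, and
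$$\mathbb E\|\widehat h\|_2^r\le\bar\tau^{-r}\,\mathbb Es^{-r}\;\mathbb E\Big(\sum_i|\varepsilon_i|\Big)^r\le C\ell^r .\tag{7}$$

Let $F$ be the distribution function of $\varepsilon$. Assumptions 1 and 2 give
$$\mathbb EL_\ell(h)=\mathbb E\int_0^{X^\top h}\{F(y)-\tau\}\,dy\ge c\|h\|_2^2\qquad(\|h\|_2\le1).$$
By symmetrization and the contraction inequality [8, Theorem 4.12], for every $b\ge2$,
$$\mathbb E\sup_{\|h\|_2\le y}|L_\ell(h)-\mathbb EL_\ell(h)|^b\le(4y)^b\,\mathbb E\Big\|\frac1\ell\sum_ie_iX_i\Big\|_2^b\le C_b\,(y/\sqrt\ell)^b,$$
where the $e_i$ are independent random signs. If $\|\widehat h\|_2\ge y$, convexity gives a point with $\|h\|_2=y$ and $L_\ell(h)\le0$. Therefore
$$\mathbb P(\|\widehat h\|_2\ge y)\le C_b(y\sqrt\ell)^{-b}\qquad(0<y\le1).\tag{8}$$

Fix $q\in(2,r)$. Taking $b=4$ in (8) bounds the contribution of $\{\|\widehat h\|_2\le1\}$ to $\mathbb E\|\sqrt\ell\,\widehat h\|_2^q$. By (7), (8) and Hölder's inequality, the remaining contribution is at most $C_b\,\ell^{3q/2-b(1-q/r)/2}$, which is bounded for large $b$.

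Finally, $\sqrt\ell\,\widehat h\Rightarrow\mathcal N(0,\tau(1-\tau)f(0)^{-2}\Sigma^{-1})$ by [7, Theorem 4.1], applied conditionally on the design. The moment bound then gives $\sigma_k^2\to\sigma^2$. ∎

### A.2 Proof of Proposition 2

Put $\xi_k=T_k-\beta_j^*$. By (1),
$$(\delta_V-\beta_j^*)\mathbb I(\mathcal S)=\sum_{k=0}^Kw_k(V)\xi_k .$$
For each $k$, including $k=0$, the weight $w_k(V)$ depends only on the other machines. It is therefore independent of $\xi_k$, and every term has mean zero.

The central term is uncorrelated with the others. The Cauchy–Schwarz inequality bounds the second moment of the sum by
$$\frac{\sigma_0^2}{n_0}\mathbb Ew_0(V)^2+\frac{K\sigma_1^2}{m}\sum_{k=1}^K\mathbb Ew_k(V)^2 .$$
All weights vanish outside $\mathcal S$, so dividing by $\mathbb P(\mathcal S)$ gives the claim. ∎

### A.3 Proof of Theorem 1

Put $h_x=\delta_x-\beta_j^*$ for $x\in A$, and $h_x=0$ otherwise. The constant rules $\phi_k\equiv x_k$ show that $\mathbb E_\beta\delta_x=\beta_j$ for all $x\in A$ and all $\beta$. In particular $\mathbb Eh_x=0$ for every $x$, where $\mathbb E$ refers to $\beta^*$.

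Let $x^0$ and $x^1$ differ only in coordinate $k$, with values $0$ and $1$ there. Freeze the other votes at their common values, and let $\phi_k$ be arbitrary. Selective unbiasedness gives
$$\mathbb E\big[\phi_k(D_k)h_{x^1}+\{1-\phi_k(D_k)\}h_{x^0}\big]=0,$$
and this is trivially true if $\mathbb P(\mathcal S)=0$. Since $\mathbb Eh_{x^0}=0$ and $\phi_k$ is arbitrary,
$$\mathbb E(h_{x^1}\mid D_k)=\mathbb E(h_{x^0}\mid D_k).\tag{9}$$

Let $\theta$ be column $j$ of $\Sigma^{-1}$ divided by $(\Sigma^{-1})_{jj}$. Then $\theta_j=1$ and $\theta^\top\Sigma\theta=1/(\Sigma^{-1})_{jj}$. Along the path $\beta^*+y\theta$, the score of machine $k$ is
$$S_k=-\sum_{i\text{ on machine }k}\theta^\top X_i\,(\log f)'(\varepsilon_i).$$
These scores are independent and centered, with variances $n_k/\sigma_*^2$. Define $w_k(x)=\mathbb E(h_xS_k)$. These functions vanish outside $A$. By (9), $w_k$ does not depend on $x_k$ for $k\in[K]$.

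Let $\Lambda_y$ be the likelihood ratio of all the data under $\beta^*+y\theta$ against $\beta^*$. As $y\to0$, $(\Lambda_y-1)/y\to\sum_kS_k$ almost surely. For $|y|\le1$ the quotient is bounded in absolute value by $\exp(C\sum_i|\theta^\top X_i|)$, which is square integrable. For $x\in A$, unbiasedness gives $\mathbb E\{h_x(\Lambda_y-1)/y\}=1$. Dominated convergence yields $\sum_kw_k(x)=1$, so the $w_k$ are matching weights.

Bessel's inequality for the orthogonal variables $S_0,\dots,S_K$ gives the variance bound. ∎

### A.4 Proof of Theorem 2

*The parity constraint.* Take any matching weights and a component $\mathcal C$ of $A$. Multiply the first identity in (1) by $(-1)^{|x|}$ and sum over $\mathcal C$. Each edge weight appears twice, with opposite signs. Hence
$$\sum_{x\in\mathcal C}(-1)^{|x|}w_0(x)=\sum_{x\in\mathcal C}(-1)^{|x|}.\tag{10}$$
On a component attaining $\chi$, the average of $|w_0|$ is therefore at least $\chi$.

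*Weights attaining the constraint.* On each component put
$$w_0(x)=(-1)^{|x|}\frac1{|\mathcal C|}\sum_{z\in\mathcal C}(-1)^{|z|},\qquad d(x)=1-w_0(x).$$
Then $\max|w_0|=\chi$ and $\sum_{\mathcal C}(-1)^{|x|}d(x)=0$. We need edge weights that add up to the demand $d(x)$ at each vertex.

Choose a spanning tree of $\mathcal C$, and give all other edges weight zero. Remove a leaf, give its edge the current demand of that leaf, and subtract this amount from the demand of its neighbor. This operation preserves the signed sum of the demands. When one vertex remains, its demand is therefore zero. We have thus constructed matching weights, and Proposition 2 gives
$$\mathcal R^*(A)\le\chi^2\sigma_0^2/n_0+C_A\sigma_1^2/m,\tag{11}$$
where $C_A$ depends only on $A$. If $\chi=0$, then $w_0\equiv0$, and the construction also works when $n_0=0$.

*Part (i).* Sufficiency has just been shown. Conversely, constant rules give $\operatorname{Var}(\delta_x)\le\mathcal R(\delta)$. If the risk is finite and $n_0=0$, Theorem 1 provides matching weights with $w_0\equiv0$. Then (10) forces $\chi=0$.

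*Part (ii).* We may assume that $\mathcal R(\delta)<\infty$. Theorem 1 and the Cauchy–Schwarz inequality give
$$\frac{n\operatorname{Var}(\delta_x)}{\sigma_*^2}\ge\frac{w_0(x)^2}{\alpha_0}+\frac{\{1-w_0(x)\}^2}{1-\alpha_0}=1+\frac{\{w_0(x)-\alpha_0\}^2}{\alpha_0(1-\alpha_0)} .$$
Use $(w_0-\alpha_0)^2\ge(|w_0|-\alpha_0)_+^2$ and average over a component attaining $\chi$. By (10) and Jensen's inequality, the average of $\operatorname{Var}(\delta_x)$ over this component is at least the right side of (2). This proves (2).

Now let $A$ be connected and permutation invariant, and let $\delta$ be unbiased with finite risk under common rules only. Average $\delta$ over all permutations of the pairs $(D_k,V_k)$, $k\in[K]$. Under common rules this preserves unbiasedness and does not increase the variance. For the averaged estimator and any $\beta$, the functional
$$\Psi(\phi_1,\dots,\phi_K)=\mathbb E_{\beta,\phi}\{(\delta_V-\beta_j)\mathbb I(\mathcal S)\}$$
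is symmetric, is affine in each argument, and vanishes when all its arguments are equal.

Insert $\sum_k\lambda_k\phi_k$ in every argument, with $\lambda$ in the simplex. The result is a homogeneous polynomial in $\lambda$ that vanishes on the simplex, and hence identically. Its coefficient of $\lambda_1\cdots\lambda_K$ is $K!\,\Psi(\phi_1,\dots,\phi_K)$. So the averaged estimator is selectively unbiased. Under the common rule $\phi_k\equiv1/2$, its conditional variance is the average of $\operatorname{Var}(\delta_x)$ over $A$. This average is finite, so the preceding argument applies and bounds it from below by the right side of (2).

*Part (iii).* Here $\alpha_0\to0$. The claim follows from (2), (11) and Proposition 1. ∎

### A.5 Proof of Theorem 3

*The weights.* Put $M_i=\sum_{l\ge i}\binom Kl$. For $1\le i\le K$,
$$\frac{i}{K\chi_i}-\frac{K-i}{K\chi_{i+1}}=\frac{M_i-M_{i+1}}{\binom Ki}=1,$$
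where the second term is omitted if $i=K$. The second formula in (3) also gives the correct value $u_{t-1}=0$. Consequently
$$iu_{i-1}+(K-i)u_i=1-(-1)^{i-t}\chi_t\qquad(t\le i\le K).$$
When $N=i$, the left side equals $\sum_ku_{N_k}$, so the coefficients in (4) add up to one. Also, $u_{N_k}$ does not depend on $V_k$ and vanishes outside $\mathcal S$. Proposition 2 now gives selective unbiasedness.

Since $(2l/K-1)\binom Kl=\binom{K-1}{l-1}-\binom{K-1}{l}$, the number $\chi_i$ is the average of $2l/K-1$ over $l\ge i$ with weights $\binom Kl$. It therefore increases with $i$. For $i\ge t$,
$$|Ku_i-1|\le\frac{\chi_t}{\chi_{t+1}}\le\frac t{K-t}.\tag{12}$$

*The variance.* On $\mathcal S$,
$$\sqrt n(\widehat\beta_j-\beta_j^*)=\sqrt{1-\alpha_0}\,(W+R)+\frac{\alpha_0+(1-\alpha_0)(-1)^{N-t}\chi_t}{\sqrt{\alpha_0}}\,Z_0,\tag{13}$$
where
$$W=\frac1{\sqrt K}\sum_{k=1}^KB_kZ_k,\qquad R=\frac1{\sqrt K}\sum_{k=1}^KB_k(Ku_{N_k}-1)Z_k .$$
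The indicator $B_k$ is independent of $(Z_k,V_k)$ and satisfies $B_k\le\mathbb I(\mathcal S)$. Hence $\mathbb E(B_kZ_k^2\mid\mathcal S)\le\sigma_1^2$. By (12) and Minkowski's inequality,
$$\{\mathbb E(R^2\mid\mathcal S)\}^{1/2}\le\frac{\sigma_1t\sqrt K}{K-t}.\tag{14}$$

For $k\ne l$, let $N_{kl}=N-V_k-V_l$. Then
$$B_kB_l=\mathbb I(N_{kl}\ge t)+V_kV_l\,\mathbb I(N=t+1).\tag{15}$$
The first term is independent of $(Z_k,Z_l)$, so it contributes nothing to $\mathbb E(B_kB_lZ_kZ_l)$. On $\{N=t+1\}$ there are $t+1$ voters and every $B_k$ equals one. On that event, for any $L\ge0$,
$$\sum_{k\ne l}V_kV_l|Z_kZ_l|\le t\sum_kV_kZ_k^2\le t(t+1)L^2+t\sum_kB_kZ_k^2\,\mathbb I(|Z_k|>L).$$
Taking expectations and optimizing over $L$ gives
$$\frac1K\,\mathbb E\Big\{\mathbb I(N=t+1)\sum_{k\ne l}V_kV_l|Z_kZ_l|\Big\}\le\zeta\,\mathbb P(\mathcal S).\tag{16}$$
It follows that
$$\mathbb E(W^2\mid\mathcal S)\le\sigma_1^2+\zeta.\tag{17}$$
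The variable $Z_0$ is centered and independent of the local machines. Thus (13), (14) and (17) prove (5).

*The limits.* For fixed $t$, $\chi_t\to0$. Taking $L=K^{1/4}$ and using Proposition 1 shows that $\zeta\to0$. The right side of (5) is therefore
$$\{1+o(1)\}\sigma^2\{1+2\chi_t+\chi_t^2/\alpha_0\}.$$
For the lower bound, use (2) together with $(\chi_t-\alpha_0)_+^2/\alpha_0\ge\chi_t^2/\alpha_0-2\chi_t$. Finally, $\chi_1^2\sim4^{-K}$, and $\sigma_*=\sigma$ for asymmetric Laplace errors. ∎

### A.6 Proof of Theorem 4

It suffices to consider an arbitrary sequence of rules with $\mathbb P(\mathcal S)>0$. We derive a differential equation for $\varphi(y)=\mathbb E(e^{\mathrm iyW}\mid\mathcal S)$, following the method of Tikhomirov [21]. Put
$$\eta_k=\frac{Z_k}{\sqrt K},\qquad W_k=\sum_{l\ne k}\eta_l\,\mathbb I(N_{kl}\ge t),\qquad Q_k=V_k\,\mathbb I(N=t+1)\sum_{l\ne k}V_l\eta_l .$$
On $\{B_k=1\}$, (15) gives $W=W_k+\eta_k+Q_k$. The pair $(B_k,W_k)$ is independent of $\eta_k$. By (16), $\sum_k\mathbb E|\eta_kQ_k|\le\zeta\mathbb P(\mathcal S)$. Hence
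$$\Big|\mathbb E(We^{\mathrm iyW})-\mathbb E(\eta_1e^{\mathrm iy\eta_1})\sum_k\mathbb E(B_ke^{\mathrm iyW_k})\Big|\le|y|\,\zeta\,\mathbb P(\mathcal S).$$
Proposition 1 gives $K\,\mathbb E(\eta_1e^{\mathrm iy\eta_1})\to\mathrm iy\sigma^2$, locally uniformly in $y$.

On $\mathcal S$, at most $t$ of the $B_k$ vanish and at most $t+1$ of the $Q_k$ are nonzero. Therefore
$$\frac1K\sum_k\mathbb E\big|B_ke^{\mathrm iyW_k}-\mathbb I(\mathcal S)e^{\mathrm iyW}\big|\le\Big(\frac{3t+2}{K}+\frac{|y|\sigma_1}{\sqrt K}\Big)\mathbb P(\mathcal S).$$
Since $W=0$ outside $\mathcal S$, these bounds give $\varphi'(y)=-\sigma^2y\varphi(y)+o(1)$, locally uniformly. As $\varphi(0)=1$, we obtain $\varphi(y)\to e^{-\sigma^2y^2/2}$.

By (13), (14) and $\chi_t^2/\alpha_0\to0$, conditionally on $\mathcal S$,
$$\sqrt n(\widehat\beta_j-\beta_j^*)=\sqrt{1-\alpha_0}\,W+\sqrt{\alpha_0}\,Z_0+o_p(1),$$
and $Z_0$ is independent of $W$. Pass to a subsequence along which $\alpha_0$ converges. If the limit is zero, the central term vanishes in mean square. Otherwise $n_0\to\infty$ and Proposition 1 applies to $Z_0$. In both cases the limit law is $\mathcal N(0,\sigma^2)$, and (5) gives $\limsup n\mathcal R(\widehat\beta_j)\le\sigma^2$. Fatou's lemma gives the reverse bound.

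It remains to treat $\widehat\sigma^2$. Put $L=K^{1/8}$ and $H_k=Z_k^2\,\mathbb I(|Z_k|\le L)$. The conditional mean of $K^{-1}\sum_kB_k(Z_k^2-H_k)$ is at most $\mathbb E(Z_1^2-H_1)\to0$. By (15),
$$\mathbb E\Big[\Big\{\frac1K\sum_kB_k(H_k-\mathbb EH_k)\Big\}^2\,\Big|\,\mathcal S\Big]\le\frac{L^4\{K+t(t+1)\}}{K^2}\to0 .$$
Also $K-t\le\sum_kB_k\le K$ on $\mathcal S$. Thus $K^{-1}\sum_kB_kZ_k^2\to\sigma^2$ in conditional probability. Since $\sqrt m(\widehat\beta_j-\beta_j^*)=O_p(K^{-1/2})$, the same holds for $\widehat\sigma^2$. Slutsky's lemma and the continuity of $\Phi$ complete the proof. ∎

### A.7 Proof of Theorem 5

*Part (i).* Put $\pi_k=\mathbb P(V_k=1)$ and $\lambda=\sum_k\pi_k$. Then
$$\mathbb P(\mathcal S)\ge1-e^{-\lambda}\ge\tfrac12\min(1,\lambda).$$
We use the following observation. Suppose that $0\le U\le U_k$ for every $k$, where $U_k$ depends only on $(Z_l)_{l\ne k}$ and $\mathbb EU_k\le b$. Then $\mathbb EU\le b$ and $\mathbb E\{U\mathbb I(\mathcal S)\}\le\sum_k\mathbb E(U_kV_k)\le b\lambda$. Hence
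$$\mathbb E(U\mid\mathcal S)\le2b.\tag{18}$$

Write $\psi=\tanh$, and put
$$g=\sqrt m(G-\beta_j^*),\quad \bar\psi=\frac1K\sum_l\psi(Z_l),\quad \bar a=\frac1K\sum_l\psi'(Z_l),\quad a=\mathbb E\psi'(Z_1).$$
By Proposition 1, $\mathbb E\psi(Z_1)=0$ and $a\ge c$. There is also a constant $M$ with $\mathbb P(|Z_1|\le M)\ge3/4$ for all $m\ge4p$.

Fix $k$. Let $\Omega_k$ be the event that at least half of the $|Z_l|$, $l\ne k$, are at most $M$. On $\Omega_k$, the decreasing function $y\mapsto K^{-1}\sum_l\psi(Z_l-y)$ has slope at most $-c_1=-\psi'(M+1)/3$ on $[-1,1]$. Thus, on $\Omega_k$,
$$c_1\min(|g|,1)\le|\bar\psi|\le J_k:=\frac1K\Big\{1+\Big|\sum_{l\ne k}\psi(Z_l)\Big|\Big\}.$$
Since $(K-1)\tanh1>1$, we always have $|g|\le1+\max_{l\ne k}|Z_l|$. Therefore
$$g^2\le J_k^2/c_1^2+\Big(1+\max_{l\ne k}|Z_l|\Big)^2\,\mathbb I(\Omega_k^c\text{ or }J_k\ge c_1).$$
The right side does not involve $Z_k$. By Hoeffding's inequality, the event in the indicator has probability at most $Ce^{-cK}$. Proposition 1 and Hölder's inequality then bound the mean of the right side by $C/K$. So (18) gives $\mathbb E(g^2\mid\mathcal S)\le C/K$.

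Likewise $|\bar a-a|\le K^{-1}[1+|\sum_{l\ne k}\{\psi'(Z_l)-a\}|]$, so $\mathbb E\{(\bar a-a)^2\mid\mathcal S\}\le C/K$. Taylor's formula gives $|\bar\psi-\bar ag|\le g^2/2$, and hence
$$\mathbb E\big(|ag-\bar\psi|\,\big|\,\mathcal S\big)\le C/K.\tag{19}$$

Put
$$\kappa=(-1)^{N-1}\mathbb I(N\ge1)=\prod_l(1-V_l)-\prod_l(1-2V_l).$$
As in Proposition 2, the local terms of $\check\beta_j$ contribute no bias. Its bias is therefore $\chi_1m^{-1/2}\mathbb E(g\kappa\mid\mathcal S)$.

Let $\mu_k=\mathbb E\{\psi(Z_k)V_k\}$ and $\gamma_k=2\min(\pi_k,1-\pi_k)$. Then $|\mu_k|\le\gamma_k/2\le\pi_k$ and $|1-2\pi_k|=1-\gamma_k$. By independence,
$$\mathbb E\{\psi(Z_k)\kappa\}=-\mu_k\prod_{l\ne k}(1-\pi_l)+2\mu_k\prod_{l\ne k}(1-2\pi_l).$$
Summing over $k$ gives
$$K|\mathbb E(\bar\psi\kappa)|\le\sum_k\pi_k\prod_{l\ne k}(1-\pi_l)+\sum_k\gamma_k\prod_{l\ne k}(1-\gamma_l)\le3\min(1,\lambda)\le6\,\mathbb P(\mathcal S).$$
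Here we used that each sum is the probability of exactly one success in independent trials. Together with (19), this proves the bias bound. The constants do not depend on $\beta^*$, because the law of $Z_k$ does not.

On $\mathcal S$ we have $\sqrt n(\check\beta_j-\beta_j^*)=W+R+\chi_1\kappa\sqrt K\,g$. The mean square bound follows from (14), (17) and $\mathbb E(g^2\mid\mathcal S)\le C/K$.

*Part (ii).* We may assume that $\mathcal B=\mathcal B(\delta)<\infty$. Constant rules then show that every $\delta_x$ is integrable under every $\beta$. Take $\theta$ as in Appendix A.3, and put $y=\sigma_*/(K\sqrt m)$. Let $P$ and $P'$ be the laws of one local sample under $\beta$ and $\beta'=\beta+y\theta$.

For every $z$,
$$\int\{\sqrt{f(v-z)}-\sqrt{f(v)}\}^2dv\le\frac{z^2}4\int\frac{f'^2}{f}.$$
Squared Hellinger distance is subadditive over products, so $\int(\sqrt{dP}-\sqrt{dP'})^2\le my^2/(4\sigma_*^2)$. The total variation distance is therefore at most $1/(2K)$. Thus the measure $\nu=P\wedge P'$ has mass $|\nu|\ge1-1/(2K)$, and $|\nu|^K\ge1/2$.

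Work under $\beta$. For $z\in\{0,1\}^K$, use the rules $\phi_k=z_k\,d\nu/dP$, and put
$$\Psi(z)=\sum_{x\ne0}\mathbb E_\beta\Big[(\delta_x-\beta_j)\prod_k\phi_k(D_k)^{x_k}\{1-\phi_k(D_k)\}^{1-x_k}\Big].$$
This is the conditional bias multiplied by $\mathbb P(\mathcal S)$. So $|\Psi(z)|\le\mathcal B$ and $\Psi(0)=0$.

The $k$th factor at $z_k=0$, minus the same factor at $z_k=1$, equals $(-1)^{x_k}(d\nu/dP)(D_k)$. Since $\sum_{x\ne0}(-1)^{|x|}=-1$,
$$\sum_z(-1)^{|z|}\Psi(z)=\int\sum_{x\ne0}(-1)^{|x|}\delta_x\,d\nu^{\otimes K}+\beta_j|\nu|^K .$$
The left side is at most $(2^K-1)\mathcal B$ in absolute value.

Repeat the argument under $\beta'$, with $d\nu/dP'$ in place of $d\nu/dP$. The integral is unchanged. Subtracting the two identities gives
$$y/2\le y|\nu|^K\le2(2^K-1)\mathcal B,$$
which is the claim. ∎
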